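\documentclass[preprint,authoryear,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{Consistency of portmanteau tests in periodic vector autoregressive time series models: the exact number of lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we determine how many residual autocorrelations a portmanteau test must use in order to detect every underfitted periodic vector autoregression (PVAR). A model of order $p$, with $d$ series and $s$ seasons, is fitted to a weak PVAR process of order at most $P>p$. The global test with $M$ lags is consistent against all such processes if and only if $M\ge P$, whatever $d$ and $s$. The test of a single season is consistent if and only if
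\[
M\ge \min\bigl\{P-p+sdp,\; p+1+s\bigl(dk-(d-1)\lceil k/s\rceil\bigr)\bigr\},\qquad k=P-p-1 .
\]
One omitted lag is therefore always found with $p+1$ autocorrelations, while two omitted lags can stay hidden for more than a full period. Below the threshold, there are Gaussian processes for which all the inspected autocorrelations vanish although a linear combination of the residuals is almost perfectly predictable. An explicit example is given.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\noindent Periodic autoregressions describe series whose dynamics change with the season \citep{Pa78}. In the vector case, each additional lag brings $sd^2$ parameters, where $s$ is the number of seasons and $d$ the number of series. Low orders are therefore preferred, and a diagnostic check is relied upon to say whether the order is too low, and in which seasons.

The usual check is a portmanteau test, built from the first $M$ residual autocorrelations. It goes back to \citet{BP70} and, for vector series, to \citet{Ch74} and \citet{Ho80}. \citet{Mc94} introduced one statistic for each season of a periodic autoregression. \citet{UD09} and \citet{DL13} treated PVAR models with independent errors, for which a global statistic is obtained by summing over the seasons. \citet{BU24} found the null distributions of the seasonal and global statistics when the errors are only uncorrelated (weak PVAR).

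Less is known about what these tests detect. Corollary~4.1 of \citet{BU24} gives consistency provided that one of the first $M$ error autocorrelations is non-zero. It does not say which underfitted models satisfy this proviso. The connection with Lagrange multiplier tests \citep{Ne80,Ho81} concerns local alternatives. Recent discussions of the choice of lags deal with the balance between size and power \citep{HL22} or with the targeting of seasonal lags \citep{GL26}. For a scalar non-periodic series the matter is elementary: the residual of an AR($p$) fit to an AR($P$) process is ARMA($P,p$), so it is white as soon as its first $P$ autocorrelations vanish. This argument commutes two filters, which is not possible when $d>1$ or $s>1$. We have found no result on the required number of lags in these cases.

The purpose of this paper is to find that number exactly. The answers for the two kinds of statistics are very different. The global statistic needs $P$ lags, in every dimension and for every period. The statistic of a given season needs $P$ lags when a single lag has been omitted, but a number that grows linearly with $s$ as soon as two have been omitted. Consider a bivariate monthly PVAR(1), as in the river flow application of \citet{BU24}. The seasonal test needs $2$, $14$ and $27$ lags against true orders $2$, $3$ and $4$, where the global test needs $2$, $3$ and $4$.

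The proofs start from known tools. We use the normalized lattice recursions of \citet{MVK78}, in the periodic and time-varying form of \citet{Sa82} and \citet{LK84}. The representation of Section~\ref{rep} is a periodic version of the band extension formulas \citep{DG81,DV98} and of the formula of \citet{Kh01}, whose matrix form is due to \citet{CGVWW16}. We prove it for completeness and do not claim it as new. Energy-preserving state space systems \citep{DV98} serve in the construction of the counterexamples. The contribution consists of Theorems~\ref{global} and~\ref{seasonal}.

Section~\ref{model} gives the model and the assumptions. Section~\ref{estim} describes the limits of the estimators and of the statistics when the order is too low. The main results are in Section~\ref{main}. Section~\ref{illus} contains numerical values and an example, and Section~\ref{concl} concludes. All proofs are in the appendix.

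\section{Weak periodic vector autoregressive models and assumptions}\label{model}
\noindent Let $\bY=(\bY_t)_{t\in\mathbb Z}$ be a $d$-dimensional process such that
\begin{equation}\label{pvar}
\bY_t=\sum_{j=1}^{P}\bPhi_j(t)\bY_{t-j}+\beps_t,\qquad \bPhi_j(t+s)=\bPhi_j(t).
\end{equation}
Seasons are integers modulo $s$. Any of the coefficients may be zero, so that $P$ is only an upper bound for the order. We make the following assumptions.
\begin{itemize}
\item[{\bf (A0):}] The $\beps_t$ are centered and uncorrelated, with non-singular $s$-periodic covariance matrices.
\item[{\bf (A1):}] Every solution of \eqref{pvar} with $\beps=0$ tends to zero as $t\to\infty$, and $\bY$ is the causal solution of \eqref{pvar}.
\item[{\bf (A2):}] The sequence $(\beps_{ns+1},\dots,\beps_{ns+s})_{n\in\mathbb Z}$ is strictly stationary and ergodic.
\end{itemize}
Assumption {\bf (A1)} is equivalent to the usual determinantal condition on the stacked VAR representation. We denote by $\cM(P)$ the class of these processes, for given $d$ and $s$.

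The fitted model has order $p(\nu)\le P$ in season $\nu$, and its coefficients are unconstrained. We assume that the orders are nested:
\begin{itemize}
\item[{\bf (N):}] $p(\nu+1)\le p(\nu)+1$ for every $\nu$.
\end{itemize}
Equivalently, the date $\ell(t)=t-p(t)$ of the oldest regressor is non-decreasing in $t$. This holds in particular for a constant order. Season $\nu$ is called \emph{adequate} if $\bPhi_j(\nu)=0$ for all $j>p(\nu)$.

\section{Estimating and checking an underfitted model}\label{estim}
\noindent Let
\[
\be_t=\bY_t-\sum_{j=1}^{p(t)}\bPhi^\circ_j(t)\bY_{t-j}
\]
be the error of the best linear predictor of $\bY_t$ from $\bY_{t-1},\dots,\bY_{t-p(t)}$. Season $\nu$ is adequate if and only if $\be_\nu=\beps_\nu$, that is, if and only if $\be_\nu$ is uncorrelated with the whole past of $\bY$. With $\|\cdot\|_F$ the Frobenius norm, put
\[
q_M(\nu)=\sum_{h=1}^M\bigl\|\Var(\be_\nu)^{-1/2}\,\Cov(\be_\nu,\be_{\nu-h})\,\Var(\be_{\nu-h})^{-1/2}\bigr\|_F^2 .
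\]
Given $N$ years of data, let $\hat{\mathbf C}(h;\nu)$ be the sample autocovariance matrix of the least squares residuals at lag $h$ and season $\nu$. The seasonal and global portmanteau statistics are
\[
Q_M(\nu)=N\sum_{h=1}^M\mathrm{tr}\bigl\{\hat{\mathbf C}^\top(h;\nu)\hat{\mathbf C}^{-1}(0;\nu)\hat{\mathbf C}(h;\nu)\hat{\mathbf C}^{-1}(0;\nu-h)\bigr\},
\qquad Q_M=\sum_{\nu=1}^sQ_M(\nu).
\]
The Ljung--Box--McLeod correction factors tend to one, so all our results also hold for the corrected statistics.

\begin{proposition}\label{limit}
If $\bY\in\cM(P)$, then $Q_M(\nu)/N\to q_M(\nu)$ almost surely. If moreover $\bY$ is Gaussian and $q_M(\nu)=0$, then $Q_M(\nu)$ converges in distribution to a weighted sum of independent $\chi^2_1$ variables.
\end{proposition}

We say that $Q_M(\nu)$ is \emph{consistent over} $\cM(P)$ if it tends to infinity in probability for every $\bY\in\cM(P)$ whose season $\nu$ is not adequate. We say the same of $Q_M$ if it tends to infinity whenever some season is not adequate.

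This definition does not depend on how the test is calibrated. A consistent statistic eventually exceeds any critical value that is bounded in probability. In the second case of Proposition~\ref{limit}, a critical value with a positive limit is exceeded with a limiting probability smaller than one.

\section{The number of lags needed for diagnostic checking}\label{main}

\subsection{A representation of the residual autocorrelations}\label{rep}
\noindent An \emph{operator} is a block matrix $X=(X_{t,u})_{t,u\in\mathbb Z}$, bounded on $\ell^2(\mathbb Z;\mathbb R^d)$, with $X_{t+s,u+s}=X_{t,u}$. Its \emph{lags} are the values of $t-u$ at which $X_{t,u}\ne0$ for some $t$. It is \emph{causal} if its lags are non-negative, and \emph{outer} if it is causal and has a causal inverse. We call $(F,G,A,B)$ \emph{admissible} if:
\begin{itemize}
\item[(C1)] $F$ and $G^\top$ are outer, their blocks $(t,u)$ vanish unless $\ell(t)\le u\le t$, and $F^\top F=G^\top G$;
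\item[(C2)] $B$ is outer, $A_{t,u}$ vanishes unless $t-P\le u<\ell(t)$, and $BB^\top=I+AA^\top$.
\end{itemize}
We then write
\[
\Xi=BF-AG,\qquad S=B^{-1}A,\qquad W=SG .
\]
The operators $F$ and $G$ are the forward and backward filters of the fitted model, and $(A,B)$ carries the omitted lags. The two pairs can be chosen independently of each other.

\begin{proposition}\label{param}
Assume {\bf (N)}. Every $\bY\in\cM(P)$ satisfies $\Xi\bY=\bet$ for some admissible quadruple and some white noise $\bet$ with unit covariance. Conversely, let $(F,G,A,B)$ be admissible and let $\bet$ be such a noise. Then:
\begin{itemize}
\item[(a)] $AG$ has its lags in $[1,P]$, and for $u<t$ we have $B_{t,u}=0$ unless $\ell(u)>t-P$. The operator $\Xi$ is outer with lags in $[0,P]$, so that $\bY=\Xi^{-1}\bet$ is a causal PVAR of order at most $P$.
\item[(b)] The process $\bff=F\bY$ satisfies $\bff_t=F_{t,t}\be_t$ and $\Var(\bff_t)=I_d$. Its linear innovation is $B_{t,t}^{-1}\bet_t$.
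\item[(c)] We have $q_M(\nu)=0$ if and only if $W_{\nu,\nu-h}=0$ for $1\le h\le M$. Season $\nu$ is adequate if and only if block row $\nu$ of $S$ is zero.
\end{itemize}
\end{proposition}

\subsection{The global portmanteau test}
\begin{theorem}\label{global}
Assume {\bf (N)} and let $\bY\in\cM(P)$. Season $\nu$ is adequate as soon as
\[
q_{P-j}(\nu-j)=0\quad\text{for every } j\ge0 \text{ such that } j+p(\nu-j)<P .
\]
Consequently $Q_M$ is consistent over $\cM(P)$ when $M\ge P$. If $\max_\nu p(\nu)<P$, it is not consistent for any $M<P$.
\end{theorem}

\begin{remark}
For $s=1$, the Chitturi--Hosking test with $M\ge P$ lags detects every underfitted VAR of order at most $P$. No rank condition on the coefficients is needed, and $d$ plays no role.
\end{remark}

\begin{remark}\label{rule}
For a constant order $p$, a misspecification of season $\nu$ makes at least one of $Q_P(\nu),\dots,Q_P(\nu-P+p+1)$ diverge. The statistic that diverges need not be $Q_P(\nu)$, as the next theorem shows.
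\end{remark}

\subsection{The portmanteau test of a specified season}
\noindent Let the fitted order be a constant $p$, with $1\le p<P$. Define
\begin{equation}\label{Mstar}
k=P-p-1,\qquad c=\lceil k/s\rceil,\qquad m=c+d(k-c),\qquad
M^*=\min\{P-p+sdp,\;p+1+sm\}.
\end{equation}

\begin{theorem}\label{seasonal}
For every season $\nu$, the statistic $Q_M(\nu)$ is consistent over $\cM(P)$ if and only if $M\ge M^*$. More precisely:
\begin{itemize}
\item[(i)] If $\bY\in\cM(P)$ and season $\nu$ is not adequate, then $q_{M^*}(\nu)>0$.
\item[(ii)] For every $\delta\in(0,1)$, there are a Gaussian $\bY\in\cM(P)$ and a vector $a$ such that
\[
q_{M^*-1}(\nu)=0,\qquad \Var(a^\top\be_\nu)=1,\qquad \Var(a^\top\beps_\nu)<\delta .
\]
\end{itemize}
\end{theorem}

Part (i) holds for weak errors and part (ii) uses independent Gaussian errors. The threshold is therefore the same for weak and strong PVAR models.

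\begin{remark}
We have $M^*=P$ if $s=1$ or $P=p+1$, and $M^*>P$ in every other case. For a scalar periodic autoregression,
\[
M^*=P+(s-1)\min(p,\,P-p-1).
\]
When $P=p+2$, we have $M^*=p+1+s$ in every dimension.
\end{remark}

\begin{remark}\label{generic}
If all the matrices $\bPhi^\circ_p(\nu')$, $\nu'=1,\dots,s$, are non-singular, then $P-p$ lags suffice (see Step~1 in \ref{upper}). The processes of part (ii) thus have a singular last coefficient in some season of the fit. This occurs, for instance, when the lag $p$ of one series is of no use in that season. Since $q_M(\nu)$ is continuous in the parameters, for $M<M^*$ there are also open sets of processes on which $q_M(\nu)$ is as small as desired while the misspecification stays large.
\end{remark}

\section{Illustrations}\label{illus}
\subsection{Values of the threshold}
\noindent Table~\ref{tab} evaluates \eqref{Mstar} for bivariate PVAR(1) fits with the three periods considered by \citet{BU24}, who use $M\le10$. Their power experiment has $P=2$, which is the favorable case. For $P=4$, ten lags do not guarantee consistency of the seasonal tests for any of the three periods.

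\begin{table}[h]
\centering
\caption{Smallest $M$ giving consistency over $\cM(P)$ when $d=2$ and $p=1$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $P=2$ & $P=3$ & $P=4$ & $P=5$\\
\midrule
Global test, any $s$ & 2 & 3 & 4 & 5\\
Seasonal test, $s=4$ & 2 & 6 & 11 & 12\\
Seasonal test, $s=5$ & 2 & 7 & 13 & 14\\
Seasonal test, $s=12$ & 2 & 14 & 27 & 28\\
\bottomrule
\end{tabular}
\end{table}

\subsection{An explicit example}
\noindent The smallest case with $M^*>P$ is $d=1$, $s=2$, $p=1$, $P=3$, where $M^*=4$. With independent Gaussian errors, let
\begin{align*}
Y_t&=3Y_{t-1}+0.5Y_{t-2}-Y_{t-3}+\epsilon_t, & \Var(\epsilon_t)&=0.5, && t\text{ odd},\\
Y_t&=-0.8Y_{t-1}+2.4Y_{t-2}+0.4Y_{t-3}+\epsilon_t, & \Var(\epsilon_t)&=0.04, && t\text{ even}.
\end{align*}
In terms of $x_n=Y_{2n}$ and $u_n=Y_{2n+1}-3Y_{2n}$, the model reads
\[
x_n=0.8x_{n-2}-0.8\epsilon_{2n-1}+\epsilon_{2n},\qquad u_n=0.5(u_{n-1}+x_{n-1})+\epsilon_{2n+1}.
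\]
It is causal, with $\Var(x_n)=1$ and $\Cov(x_n,x_{n-1})=0$. Put $\gamma=\Cov(x_n,u_n)$. The recursions give $\Cov(x_n,u_{n-1})=0.4\gamma$, $\Cov(x_n,u_{n-2})=0.8\gamma$ and $\gamma=0.2\gamma$. Hence $\gamma=0$ and $\Var(u_n)=1$.

The errors of the fit of order one are therefore $e_{2n}=x_n$ and $e_{2n+1}=u_n$. In the even season, their autocorrelations at lags $1$ to $4$ are $0$, $0$, $0$ and $0.8$. The statistic with $M=P=3$ stays bounded in probability, although the prediction error variance is $25$ times the optimal one. The odd season has autocorrelations $0$, $0.5$ and $0.5$ at lags $1$ to $3$, in agreement with Remark~\ref{rule}.

\section{Conclusion}\label{concl}
\noindent We have found the exact number of lags that makes the global and the seasonal portmanteau statistics consistent against all PVAR processes of order at most $P$. To accept a season on the strength of its own statistic, $M^*$ lags are needed. With only $P$ lags, the $P-p-1$ preceding seasons should be examined as well.

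The results concern consistency, and they do not identify the $M$ that maximizes power in a finite sample. The seasonal threshold for unequal orders remains open. So do both thresholds under linear constraints on the coefficients, or without {\bf (N)}.

\appendix
\section{Proofs of the main results}

\subsection{Proof of Proposition~\ref{limit}}
By {\bf (A0)} and {\bf (A1)}, every finite covariance matrix of $\bY$ is non-singular. The least squares estimators and the matrices $\hat{\mathbf C}(h;\nu)$ are therefore smooth functions of finitely many seasonal sample autocovariances of $\bY$, up to end effects. These effects vanish almost surely and are $\mathrm O_{\mathbb P}(N^{-1})$. The ergodic theorem gives $\hat{\mathbf C}(h;\nu)\to\Cov(\be_\nu,\be_{\nu-h})$, which proves the first assertion.

For a Gaussian PVAR, the sample autocovariances are asymptotically normal. If $q_M(\nu)=0$, the delta method shows that $\{\sqrt N\hat{\mathbf C}(h;\nu)\}_{1\le h\le M}$ has a centered normal limit. The second assertion follows. $\hfill\square$

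\subsection{Proof of Proposition~\ref{param}}\label{proofparam}
\subsubsection*{Step 1: properties (a), (b) and (c)}
A non-zero term $A_{t,u}G_{u,v}$ requires $t-P\le u<\ell(t)$ and $\ell(v)\le u\le v$. Since $\ell$ is non-decreasing, $t-P\le v<t$. So $AG$ has its lags in $[1,P]$. Next,
\begin{equation}\label{Bid}
B=(I+AA^\top)B^{-\top},
\end{equation}
and $B^{-\top}$ is upper triangular. If $u<t$ and $B_{t,u}\ne0$, then $(AA^\top)_{t,v}\ne0$ for some $v\le u$, whence $t-P<\ell(v)\le\ell(u)$. It follows that $\Xi$ has its lags in $[0,P]$.

By (C1), the operator $\Theta=GF^{-1}=G^{-\top}F^\top$ is orthogonal. The operator $K=S\Theta=WF^{-1}$ has positive lags and satisfies
\begin{equation}\label{KK}
KK^\top=SS^\top=I-B^{-1}B^{-\top}.
\end{equation}
Thus $\|K\|<1$, and $\Xi=B(I-K)F$ is outer. This proves (a).

We have $\bff=(I-K)^{-1}B^{-1}\bet$, which gives the innovation of $\bff$. By \eqref{KK}, the covariance operator of $\bff$ is
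\begin{equation}\label{covf}
(I-K)^{-1}(I-KK^\top)(I-K)^{-\top}=K(I-K)^{-1}+(I-K)^{-\top}.
\end{equation}
Its diagonal blocks equal $I_d$. Multiply on the right by $F^{-\top}$ and use $\Theta F^{-\top}=G^{-\top}$. The strictly lower part of $\Cov(\bff,\bY)$ is then seen to be $(I-K)^{-1}B^{-1}AG^{-\top}$. The property of being supported in $\{u<\ell(t)\}$ is preserved by multiplication on either side by causal operators. Hence $\bff_t$ is uncorrelated with $\bY_{\ell(t)},\dots,\bY_{t-1}$, which proves (b).

The strictly lower part of \eqref{covf} is $W$ multiplied on the right by the outer operator $F^{-1}(I-K)^{-1}$. Such a multiplication does not change the smallest lag at which a given row is non-zero. This proves the first part of (c). Since $F$ is outer, $\bff$ and $\bY$ have the same linear past. So season $\nu$ is adequate if and only if block row $\nu$ of $W$ is zero. As $G$ is invertible, (c) follows.

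\subsubsection*{Step 2: the lattice recursion}
In this step, $\bY$ is any centered process with periodic covariances whose finite covariance matrices are non-singular. By {\bf (N)}, the family of integer intervals $[u,t]$ with $\ell(t)\le u\le t$ is closed under taking subintervals. We build this family from the singletons by adding intervals in order of increasing length, each together with its translates by multiples of $s$.

At each stage, $\bff_t=(F\bY)_t$ is a standardized residual of $\bY_t$ on the rest of the longest interval ending at $t$. Likewise, $\bg_u=(G\bY)_u$ is a standardized residual of $\bY_u$ on the rest of the longest interval starting at $u$. Initially $F=G=\mathrm{diag}\{\Var(\bY_t)^{-1/2}\}$.

When $[u,t]$ is about to be added, $\bff_t$ and $\bg_u$ are both residuals on $\bY_{u+1},\dots,\bY_{t-1}$. Let $C$ have the block $\Cov(\bff_t,\bg_u)$ at $(t,u)$ and its translates, and zeros elsewhere. Then $\|C\|<1$. With the block diagonal operators $D=(I-CC^\top)^{-1/2}$ and $\tilde D=(I-C^\top C)^{-1/2}$, the new filters are
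\[
\begin{pmatrix}F'\\G'\end{pmatrix}=H\begin{pmatrix}F\\G\end{pmatrix},\qquad
H=\begin{pmatrix}D&-DC\\-\tilde DC^\top&\tilde D\end{pmatrix}.
\]
Since $DC=C\tilde D$, the operator $H$ is symmetric and $HJH=J$, where $J=\mathrm{diag}(I,-I)$. The identity $F^\top F=G^\top G$ is therefore preserved. Moreover,
\[
F'=D(I-C\Theta)F,\qquad G'^\top=G^\top(I-\Theta C)\tilde D .
\]
The operators $C\Theta=(CG)F^{-1}$ and $\Theta C=G^{-\top}(F^\top C)$ are causal, with norm smaller than one. So $F'$ and $G'^\top$ are outer, and (C1) holds by induction.

\subsubsection*{Step 3: existence of $(A,B)$}
Let $\bY\in\cM(P)$ and let $(F,G)$ be given by Step~2. Continue the recursion until all the intervals with $t-u\le P$ are present. The final forward filter $\Xi$ is outer, and $\Xi\bY$ is a standardized version of $\beps$. We have $\Xi=BF-AG$, where $(B,-A)$ is the first row of the product of the additional factors $H$. Hence $BB^\top-AA^\top=I$.

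By induction, the two residuals produced when $[u,t]$ is added are combinations of the $(F\bY)_{t'}$ and $(G\bY)_{u'}$, where $[u',t']$ runs over the additional intervals contained in $[u,t]$. These intervals satisfy $u\le u'<\ell(t')\le\ell(t)$. So $B$ is causal and $A$ has the required support.

It remains to show that $B$ is outer. Its symbol is a square $sd\times sd$ matrix function and $BB^\top\ge I$, so $B$ is invertible and $\|B^{-1}A\|<1$. Thus $B-\tau A\Theta$ is causal and invertible for all $\tau\in[0,1]$. The set of $\tau$ for which its inverse is causal is closed, and it is open by the Neumann series. It contains $1$, since $B-A\Theta=\Xi F^{-1}$. It therefore contains $0$. $\hfill\square$

\subsection{Proof of Theorem~\ref{global}}
There is nothing to prove if $p(\nu)=P$. Otherwise, consider the identity $AG=BW$. By Proposition~\ref{param}(a), block row $\nu$ of $BW$ involves only the rows $\nu-j$ of $W$ with $j+p(\nu-j)<P$. By the hypothesis and Proposition~\ref{param}(c), these rows vanish in all columns $u\ge\nu-P$. Since $AG$ has no lag larger than $P$, its block row $\nu$ is zero. The same is then true of $A$.

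By \eqref{Bid}, block row $\nu$ of the lower triangular $B$ equals that of the upper triangular $B^{-\top}$. It is thus reduced to the invertible block $B_{\nu,\nu}$. Now $A=BS$ shows that block row $\nu$ of $S$ is zero, so season $\nu$ is adequate. Consistency for $M\ge P$ follows from Proposition~\ref{limit}.

For the last assertion, take $\bY_t=\frac12\bY_{t-P}+\beps_t$ with independent standard Gaussian errors. Then $\be=\bY$, no season is adequate, and $q_{P-1}(\nu)=0$ for all $\nu$. $\hfill\square$

\subsection{Proof of Theorem~\ref{seasonal}(i)}\label{upper}
From now on the order is constant, and we shift time so that $\nu=0$. The operator $A$ has its lags in $[p+1,P]$, and $B$ has its lags in $[0,k]$. A \emph{row} is a sequence $x=(x_h)$ of $1\times d$ vectors, where $x_h$ is attached to the date $-h$. Thus $(xX)_h=\sum_gx_gX_{-g,-h}$, and causal operators move supports towards larger indices.

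Suppose that season $0$ is not adequate and that $q_M(0)=0$. We show that $M$ is smaller than both terms of the minimum in \eqref{Mstar}.

\subsubsection*{Step 1: $M<P-p+sdp$}
The vector $\be_0-\beps_0$ is a non-zero combination of $\bY_{-1},\dots,\bY_{-P}$. We can therefore choose $a$ such that $\gamma_h=\Cov(a^\top\be_0,\bY_{-h})$ is non-zero for some $h\in[1,P]$. Put $X_h=(\gamma_{h+1},\dots,\gamma_{h+p})$. The normal equations give $X_0=0$. The first $j\ge0$ with $X_j\neq0$ thus satisfies $1\le j\le P-p$.

The condition $q_M(0)=0$ gives $\gamma_h=\sum_{i=1}^p\gamma_{h+i}\bPhi^\circ_i(-h)^\top$ for $1\le h\le M$. In other words, $X_{h-1}=X_hE_h$, where $E_h$ is an $s$-periodic companion matrix of size $dp$. Put $\Pi=E_jE_{j-1}\cdots E_{j-s+1}$. If $M\ge j+sdp$, then
\[
X_j\ne0,\qquad X_j\Pi=0,\qquad X_{j+is}\Pi=X_{j+(i-1)s}\quad(1\le i\le dp).
\]
This is a Jordan chain of length $dp+1$ in dimension $dp$, which is impossible. If all the $E_h$ are invertible, $M\ge j$ is already impossible, which justifies Remark~\ref{generic}.

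\subsubsection*{Step 2: $M<p+1+sm$}
Suppose the contrary. Let $\mathcal E$ be the space of rows $x$ supported in $[0,sm-k]$ such that $y=xB$ is supported on multiples of $s$. Since $y$ is always supported in $[0,sm]$, this imposes $dm(s-1)$ linear conditions. Hence
\begin{equation}\label{dimlow}
\dim\mathcal E\ge d(sm-k+1)-dm(s-1)=d(d-1)(k-c)+d .
\end{equation}

Let $x\in\mathcal E$. By Proposition~\ref{param}(c) and periodicity, the row $xAG=yW$ vanishes at all indices $h\le M$. It also vanishes for $h>sm-k+P=p+1+sm$. So it is zero, and $xA=0$. It follows that
\[
yS=xA=0,\qquad yB^\top=x(I+AA^\top)=x .
\]
Since $B^\top$ is upper triangular with invertible diagonal blocks, $y$ and $yB^\top$ have the same largest non-zero index. Therefore $y$ is supported in $\{0,s,\dots,(m-c)s\}$.

The rows with this support form a space of dimension $d(m-c+1)$. On this space, the map $y\mapsto yS$ has rank at least $m-c+1$. Indeed, block row $0$ of $S$ contains a non-zero row, and its translates start at distinct indices. As $x\mapsto xB$ is injective, we obtain
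\[
\dim\mathcal E\le(d-1)(m-c+1)=d(d-1)(k-c)+d-1,
\]
which contradicts \eqref{dimlow}. $\hfill\square$

\subsection{Proof of Theorem~\ref{seasonal}(ii)}
Put $M=M^*-1=\min(k+sdp,\,p+sm)$. Congruences are modulo $s$. We call a sequence $o=(o_l)$ of $1\times d$ vectors \emph{regular} if $o_l=0$ for $l<k$ and if, within each residue class of $l$, the windows
\[
(o_{l-p+1},\dots,o_l)\in\mathbb R^{dp},\qquad k\le l<M,
\]
are linearly independent. Steps~1 to~3 produce a pair $(A,B)$ for which block row $0$ of $S$ has a single non-zero row, which is regular up to a shift. Step~4 chooses a filter $G$ that cancels this row over $M$ lags.

\subsubsection*{Step 1: a regular sequence $n$ supported in $[k,sm]$}
Give the $r$-th coordinate of $n_l$ the index $i=dl+r$, so that the support becomes $[i_-,i_+]=[dk+1,\,d(sm+1)]$. Let the entry of index $i$ be $\varepsilon^{i^2}$ on this interval, and zero elsewhere.

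Fix a residue class, and let its windows end at $l_0+js$, $0\le j<L$. Since $M-k\le sdp$, we have $L\le dp$. Window $j$ consists of the indices $g+jsd+i$, $1\le i\le dp$, where $g=d(l_0-p+1)$. From $l_0\ge k$ and $M\le p+sm$ we get
\[
g+dp\ge i_-,\qquad g+(L-1)sd+1\le i_+ .
\]
The positions $i_j=\min(dp-j,\;i_+-g-jsd)$ are therefore strictly decreasing, belong to $[1,dp]$, and satisfy $g+jsd+i_j\in[i_-,i_+]$.

Consider the minor of the $L$ windows on these positions. A permutation $\sigma$ contributes either zero or $\pm\varepsilon^{w(\sigma)}$, where $w(\sigma)=\sum_j(g+jsd+i_{\sigma(j)})^2$. The identity contributes a non-zero term, and it is the unique minimizer of $w$ by the rearrangement inequality. So $n$ is regular for small $\varepsilon>0$.

\subsubsection*{Step 2: an energy-preserving system}
Let $c_l\in\{c-1,c\}$ be the number of multiples of $s$ in $(l-k,l]$, and put $m_l=m-c_l$. Note that $c_0=c$ and $m_l-m_{l-1}=\mathbf 1_{l\equiv k}-\mathbf 1_{l\equiv0}$. We consider systems
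\begin{equation}\label{system}
(z_l,o_l)=(z_{l-1},v_l)U_l,\qquad z_l\in\mathbb R^{m_l},\quad o_l\in\mathbb R^d,
\end{equation}
where $U_l=U_{l+s}$ is orthogonal of size $m_l+d$. The input $v_l$ has $d$ \emph{ordinary} coordinates if $l\not\equiv0$, and $d-1$ \emph{idle} coordinates if $l\equiv0$. It has one further, \emph{special}, coordinate if $l\equiv k$. The two sides of \eqref{system} then have the same dimension. The idle coordinates are always set to zero.

We claim that some system has both of the following properties.
\begin{itemize}
\item[(P1)] For every $l$, the ordinary inputs at times in $(l-k,l]$ can steer $z_{l-k}=0$ to any value of $z_l$.
\item[(P2)] The output produced by a single unit special input at time $k$ is regular.
\end{itemize}
Each property is the non-vanishing of a polynomial in the entries of $U_1,\dots,U_s$, namely a product of Gram determinants. Neither is affected by changing the sign of an output column of some $U_l$. We may thus work on a product of special orthogonal groups, which is a connected real analytic manifold. Two analytic functions on it that are not identically zero have a product that is not identically zero. It is therefore enough to give one example for each property.

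\emph{An example for (P1).} Take distinct $\lambda_1,\dots,\lambda_{k-c}\in(0,1)$. Let $x_l$ be the ordinary input, with $x_l=0$ for $l\equiv0$. Let the state consist of the $d$-vectors
\[
z^j_l=\lambda_jz^j_{l-1}+x_l,\qquad 1\le j\le k-c,
\]
together with the first coordinate of $x_l$ when $c_l=c-1$. Its dimension is $m_l$. Generalized Vandermonde matrices with distinct positive nodes are non-singular. So the inputs at any $k-c$ ordinary times up to $l$ can produce any value of $(z^j_l)_j$. The interval $(l-k,l]$ contains $k-c_l$ ordinary times. If $c_l=c-1$, then $l$ is one of them, and its input is left free to set the extra coordinate. Thus the steering property holds.

Write this stable recursion as $z_l=z_{l-1}\Lambda_l+v_l\Gamma_l$. The periodic solution of $\Omega_l=\Lambda_l^\top\Omega_{l-1}\Lambda_l+\Gamma_l^\top\Gamma_l$ is positive definite, by the steering property. In the coordinates $z_l\Omega_l^{-1/2}$, the matrix of the map $(z_{l-1},v_l)\mapsto z_l$ has orthonormal columns. We complete it to an orthogonal matrix $U_l$.

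\emph{An example for (P2).} Let $n$ be given by Step~1, and write $n^{j}$ for $n$ delayed by $js$. In $\ell^2$, let $\mathcal N_l$ be the closed span of the $n^j$ with $js+k>l$. Let $\mathcal T_l$ be the closed span of the restrictions to $(l,\infty)$ of all the $n^j$, and put $\mathcal Z_l=\mathcal T_l\ominus\mathcal N_l$. Then
\[
\dim\mathcal Z_l\le\#\{j:\ js+k\le l<js+sm\}=m_l .
\]
Let $o$ be the component of $n$ orthogonal to $\mathcal N_k$, scaled to have norm one. On any bounded interval, $o$ is a non-zero multiple of $n$ plus a finite combination of the $n^j$, $j\ge1$. In each residue class, its windows are thus obtained from those of $n$ by an invertible triangular transformation. So $o$ is regular.

An element of $\mathcal Z_{l-1}$ splits isometrically into its restriction to $(l,\infty)$, which lies in $\mathcal Z_l$, and its value at $l$. When $l=js+k$, the same holds for the delayed sequence $o^j\in\mathcal N_{l-1}\ominus\mathcal N_l$, which is orthogonal to $\mathcal Z_{l-1}$. Embed the $\mathcal Z_l$ isometrically and periodically in $\mathbb R^{m_l}$, and identify $o^j$ with the unit special input. The splitting then extends to an orthogonal matrix $U_l$, and the output in (P2) is $o$. The claim is proved.

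\subsubsection*{Step 3: construction of $(A,B)$}
Fix a system with (P1) and (P2). Given a finitely supported row $x$, use $x_l$ as the ordinary input at time $l$ when $l\not\equiv0$. When $l\equiv0$, use the first coordinate of $x_l$ as the special input at time $l+k$, and discard the other coordinates. Start from the zero state and set $(xS_1)_{l+p+1}=o_l$. Since the $U_l$ are orthogonal, this defines an operator $S_1$ with $\|S_1\|\le1$, whose lags are at least $p+1$.

Let $\iota$ be the row whose only non-zero entry is a $1$ in the first coordinate at index $0$. By (P2), $((\iota S_1)_{l+p+1})_l$ is regular. The other $d-1$ rows in block row $0$ of $S_1$ are zero.

For $\theta\in(0,1)$, consider the positive definite operator \eqref{covf} with $K=\theta S_1$. It is the covariance of a periodic process with unit variance and no correlation at lags $1,\dots,p$. By Step~2 of \ref{proofparam}, the forward filter of order $P$ of this process is outer. Driving this filter with Gaussian white noise gives a process $\bY^\theta\in\cM(P)$ with the same covariances up to lag $P$. Indeed, for both processes, the covariance matrix of $P$ consecutive values solves the same stable periodic Lyapunov equation, and lag $P$ then follows from the normal equations.

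Apply Steps~2 and~3 of \ref{proofparam} to $\bY^\theta$. They give $F=G=I$ and a pair $(A,B)$ satisfying (C2). Write $S_\theta=B^{-1}A$. By \eqref{covf}, the operators $(I-S_\theta)^{-1}$ and $(I-\theta S_1)^{-1}$ agree at all lags up to $P$. Consequently,
\begin{equation}\label{agree}
S_\theta\text{ and }\theta S_1\text{ agree at all lags up to }P .
\end{equation}
In particular, $\beta=\iota S_\theta$ vanishes at indices $h<P$. Also, the last $d-1$ components of $\bY^\theta_0$ are uncorrelated with $\bY^\theta_{-1},\dots,\bY^\theta_{-P}$. They are then uncorrelated with the whole past, since $\bY^\theta\in\cM(P)$. By \eqref{covf}, the corresponding rows of $S_\theta$ are zero.

We now show that $\beta\to\iota S_1$ coordinatewise as $\theta\to1$. Take a unit entry at an index $l$, in a coordinate that is not discarded. By (P1), we can add ordinary entries at indices in $(l,l+k]$ so that $z_{l+k}=0$. Call the resulting row $x$ a \emph{short} row. Then $xS_1$ vanishes beyond $l+P$, and $\|xS_1\|=\|x\|$. By \eqref{agree}, $xS_\theta$ coincides with $\theta xS_1$ up to the index $l+P$. Since $\|S_\theta\|\le1$, we obtain
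\begin{equation}\label{sat}
\|xS_\theta\|\ge\theta\|x\|,\qquad \|xS_\theta-\theta xS_1\|^2\le(1-\theta^2)\|x\|^2 .
\end{equation}
For any $L$, successive elimination writes $\iota$ as a finite combination of short rows plus a row supported in $(L,\infty)$. This decomposition does not depend on $\theta$, and the last term does not contribute to the indices up to $L$. The convergence follows from \eqref{sat}.

Linear independence is an open condition, so $(\beta_{l+p+1})_l$ is regular for $\theta$ close to one. Finally, let $x$ be the short row that starts with $\iota$. The first row of $B_{0,0}^{-1}$ is $(xB^{-1})_0$. By \eqref{KK} and \eqref{sat}, its squared norm is at most
\begin{equation}\label{loss}
\|xB^{-1}\|^2=\|x\|^2-\|xS_\theta\|^2\le(1-\theta^2)\|x\|^2 .
\end{equation}
We fix $\theta$ so that regularity holds and this bound is smaller than $\delta$.

\subsubsection*{Step 4: construction of $(F,G)$ and conclusion}
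Put $X_h=(\beta_{h+1},\dots,\beta_{h+p})$. For $h\le k$, both $X_h$ and $\beta_h$ vanish. For $k<h\le M$, the $X_h$ are linearly independent within each residue class. There are therefore $s$-periodic $dp\times d$ matrices $T_h$ such that
\begin{equation}\label{interp}
\beta_h=X_hT_h\qquad\text{for all }h\le M .
\end{equation}

We show that they can be chosen so that the recursion $\xi_h=(\xi_{h+1},\dots,\xi_{h+p})T_h$ is exponentially stable as $h$ decreases. Let $\mathcal V_h$ be the span of the $X_{h'}$ with $h'\equiv h$ and $h'\le M$. For any solution of \eqref{interp}, the recursion sends the state $X_{h'}$ to $X_{h'-1}$. It thus maps $\mathcal V_h$ into $\mathcal V_{h-1}$, and it annihilates these spaces after finitely many steps.

Add a control $u_h\in\mathbb R^d$ to the right-hand side of the recursion. Every state can then be brought to zero in $p$ steps. The same is true for the periodic system induced on the quotients $\mathbb R^{dp}/\mathcal V_h$. A periodic linear system with this property is exponentially stabilized by a periodic linear state feedback, for instance the one minimizing the sum of the squared states and controls \citep{BC09}. Add this feedback to $T_h$. It vanishes on $\mathcal V_h$, so \eqref{interp} is preserved. The new recursion is stable on the $\mathcal V_h$ and on the quotients, hence stable.

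Define $G$ by $(\xi G)_h=\xi_h-(\xi_{h+1},\dots,\xi_{h+p})T_h$. By stability, $G^\top$ is outer, with lags in $[0,p]$. Let $\bet$ be a standard Gaussian white noise. The operator $G^{-1}$ is upper triangular, so the process $G^{-1}\bet$ is Markov of order $p$ in reversed time. It is then also Markov of order $p$ in direct time, and its forward filter $F$ of order $p$ whitens it. This gives $F^\top F=G^\top G$. The filter $F$ is outer by Step~2 of \ref{proofparam}, so (C1) holds.

The quadruple $(F,G,A,B)$ is admissible, and $\bY=\Xi^{-1}\bet$ is a Gaussian element of $\cM(P)$. Block row $0$ of $W=S_\theta G$ consists of $\beta G$ and of $d-1$ zero rows. By \eqref{interp} and Proposition~\ref{param}(c), we have $q_M(0)=0$. Let $a^\top$ be the first row of $F_{0,0}$. Proposition~\ref{param}(b) and \eqref{loss} give $\Var(a^\top\be_0)=1$ and $\Var(a^\top\beps_0)<\delta$. This proves (ii).

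The statement on consistency follows from (i), (ii) and Proposition~\ref{limit}. $\hfill\square$

\end{document}
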